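\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{bm}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\newcommand{\x}{\bm{x}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{An Engineered Quantum Kernel Lets Support Vector Machines\\ Learn Parities from Subexponentially Many Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Parity functions are the standard evidence that kernel methods, classical or quantum, need exponentially more data than variational models. Jerbi \emph{et al.}\ proved such a separation for regression and asked whether it extends to classification. We show that it does not, even when the kernel model has to be trained as an ordinary support vector machine (SVM) and its kernel is estimated from finitely many measurements. Our tool is a mapping from training algorithms to kernels. On data with balanced labels and no heavy input, any Boolean circuit of size $T$ that outputs a linear classifier is emulated, up to a symmetrization of the labels and any fixed error, by an SVM with a data-independent kernel on $\bigO(\log T)$ qubits and $\poly(T)$ examples. As a consequence, one kernel lets a single SVM learn every non-constant parity of $d$ uniform bits, to any fixed error, with $2^{\bigO(\sqrt{d\log d})}$ examples, measurements and time. A majority vote of $\bigO(d^2)$ SVMs that share a kernel on $\bigO(\log d)$ qubits needs only $\poly(d)$ examples. Our kernels are artificial and classically computable. They show that lower bounds on the loss that a kernel method minimizes need not limit its accuracy as a classifier.
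\end{abstract}

\maketitle

\section{Introduction}

A quantum encoding of classical data can be used for learning in several ways. One can optimize a variational measurement of the encoded state, which gives an \emph{explicit} model. One can pass inner products of encoded states to a classical kernel method, which gives an \emph{implicit} model \cite{havlicek19,schuld19}. One can also alternate encoding and trainable gates in a \emph{data re-uploading} circuit \cite{perez20}. Implicit models have the advantage that their training problem is convex \cite{schuld21}. It is therefore important to know what is lost by using them.

Jerbi \emph{et al.}~\cite{jerbi23} showed that the loss can be exponential. On a task built from parities of $d$ bits, a single re-uploading qubit learns from $\bigO(\log d)$ examples. Any linear quantum model needs $\Omega(d)$ qubits for this task, and any implicit model needs $2^{\Omega(d)}$ examples. Parities play the same role in classical machine learning, where they separate neural networks from kernel methods \cite{daniely20,hsu21,kamath20,malach22}. These bounds concern the squared loss or the hinge loss. Other bounds apply to classifiers that make no error at all \cite{forster02}. Since parities have binary labels, the natural figure of merit is instead the probability of misclassification. Ref.~\cite{jerbi23} closes by asking whether its separations survive in this setting.

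This question has two parts. The first is whether a small linear model can \emph{represent} a good classifier. Kamath, Montasser and Srebro~\cite{kamath20} observed that strong lower bounds here imply lower bounds for depth-two threshold circuits. In the other direction, Alman and Williams~\cite{alman17} showed that $d^{\bigO(\sqrt d)}$ features reproduce parities on most inputs, and Bindua \emph{et al.}~\cite{bindua26} obtained one such feature map for all input distributions. The second part is whether a kernel method can \emph{find} such a classifier. Here the known results suggest that it cannot. A kernel method minimizes a convex loss, and the classifiers above take huge values on the inputs that they get wrong, so they are poor candidates for that minimization. Convex losses are known to mislead in related settings \cite{long10,daniely14}. To our knowledge, no kernel was known for which a support vector machine (SVM) classifies parities from $2^{o(d)}$ examples.

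In this work, we show that convex training is not an obstacle. We give a mapping that turns any algorithm for training a linear classifier into a quantum kernel. Provided that the labels are balanced and that no single input is too likely, the ordinary SVM with this kernel predicts like the (symmetrized) algorithm, at a polynomial cost in data. With this mapping we answer the question of Ref.~\cite{jerbi23} negatively, for the task considered there. A single SVM learns it with $2^{\bigO(\sqrt{d\log d})}$ examples, measurements and time. A majority vote of SVMs learns it with polynomial resources on $\bigO(\log d)$ qubits. Under the same conditions on the data and a margin assumption, votes of SVMs can also imitate trained threshold networks with one hidden layer, at polynomial cost, and trained single-qubit re-uploading circuits, at subexponential cost.

Our approach is inspired by Abbe and Sandon~\cite{abbe20} and Abbe \emph{et al.}~\cite{abbe21}, who designed neural networks on which stochastic gradient descent emulates arbitrary learning algorithms. We also use two classical facts: linear programs can evaluate Boolean circuits \cite{dobkin79}, and their solutions are stable under small perturbations of the objective \cite{mangasarian79}. The difficulty specific to an SVM is that we do not get to write its optimization problem. Every term of the loss comes from a random example, whose label we do not control.

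\section{Mapping training algorithms to kernels}

We first fix the kernel method that we study and the algorithms that it will emulate. We then state our mapping and describe how it works.

\subsection{Quantum support vector machines}

Examples $(\x,y)\in\{-1,1\}^d\times\{-1,1\}$ are drawn independently from a distribution $P$. The \emph{classification error} of a real function $f$ is $\Pr_P[yf(\x)\le0]$. An encoding maps each input to a pure state $\rho(\x)$ and defines the kernel $k(\x,\x')=\Tr[\rho(\x)\rho(\x')]$. Given $M$ examples, the SVM \cite{cortes95} returns the function $f(\x)=\Tr[\rho(\x)O]+\beta$ that minimizes
\begin{equation}\label{eq:svm}
\widehat{\mathcal L}(O,\beta)=\sum_{i=1}^M\big(1-y^{(i)}f(\x^{(i)})\big)_++\lambda\|O\|_2^2 .
\end{equation}
Here $(t)_+=\max(t,0)$, $O$ is Hermitian, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The offset $\beta$ may be free or fixed to zero, and our results hold in both cases. By the representer theorem \cite{scholkopf02}, the result is an implicit model, $f(\x)=\sum_i\alpha_ik(\x,\x^{(i)})+\beta$.

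We call $P$ \emph{$M$-admissible} if its labels are balanced, $\mathbb E_P[y]=0$, and if each input has probability at most $M^{-3}$. The labels may be noisy.

\subsection{Linear learners}

A \emph{linear learner} consists of features $\phi_1,\dots,\phi_r:\{-1,1\}^d\to[-1,1]$ and of a Boolean circuit with gates of fan-in two. The circuit reads $m\ge1$ examples and $\ell$ random bits. It outputs bits $z_1,\dots,z_r$, which specify the hypothesis $\sum_iz_i\phi_i$. General weights can be written in binary, by including the features $\pm2^{-j}\phi_i$. The \emph{size} $T$ of the learner counts its inputs, gates and outputs, so that $d,m,\ell,r\le T$. We write $\Delta$ for its depth.

Flipping all the labels flips the output of an SVM, so an SVM can only emulate algorithms with this symmetry. We therefore define the \emph{symmetrized hypothesis} $h$ of a learner: draw a uniform sign $\sigma$, run the learner on $m$ examples with their labels multiplied by $\sigma$, and multiply its hypothesis by $\sigma$. Any guarantee that holds for both $P$ and its label-flipped version is inherited by $h$.

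\subsection{The mapping}

\begin{thm}\label{thm:map}
Consider a linear learner of size $T$ and depth $\Delta$, and let $\delta,\mu\in(0,1)$. There are a sample size $M=\poly(T/\delta)$, a parameter $\lambda>0$, and a finite family of encodings on $\bigO(\log(T/\delta))$ qubits with the following property. For every $M$-admissible $P$, and for all but a fraction $16^{-d}$ of the encodings, there is a set $Z$ of inputs with $P(Z)\le\delta$ such that
\begin{equation}\label{eq:emulate}
\Pr[\,yf(\x)>0\,]\ \ge\ \Pr[\,yh(\x)\ge\mu\,]-\delta
\end{equation}
for all $\x\notin Z$ and $y=\pm1$. Here $f$ is the SVM trained on $M$ examples from $P$, and $h$ is the symmetrized hypothesis of the learner on $P$.

This remains true if each kernel value is estimated from $R$ measurements. Both $R$ and $1/\lambda$ are $\poly(T,2^\Delta,1/\delta,1/\mu)$.
\end{thm}

In particular, the expected classification error of the SVM is at most $\Pr[yh(\x)<\mu]+2\delta$. The family of encodings does not depend on $P$, and by a union bound a single encoding serves any list of fewer than $16^d$ admissible distributions. Each state is prepared by $\poly(T/\delta)$ gates. Their angles are computed from $\x$ and the values $\phi_i(\x)$ in time $\poly(T,1/\delta,\log(1/\mu))$.

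The construction is given in Appendix~\ref{app:construction} and analyzed in Appendix~\ref{app:proof}. The observable has one coordinate for each node of the circuit, and a fixed hash function reserves a small set $Z$ of inputs for four roles.

\emph{Walls.} Many inputs share one feature vector, up to pseudorandom signs. Their hinge losses add up to a valley with an almost flat floor and steep sides. This imposes a linear inequality of our choice, whatever the target function is.

\emph{Drive.} The floor of such a valley is tilted by sampling fluctuations. In one much larger group of inputs, this tilt is weaker than the sides of each wall but stronger than all their tilts together. It serves as the objective of a linear program whose optimum evaluates the circuit. Its random sign is the sign $\sigma$ above.

\emph{Slots.} Some groups are so small that they receive at most one example. Such an example pushes the input nodes of the circuit to its own bits.

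\emph{Anchors.} A last family of groups holds the constant term of $f$ at zero.

All other inputs read the output nodes with a tiny amplitude. They have almost no effect on the loss, but the sign of $f$ on them is the sign of the hypothesis.

For explicit models, this gives a form of kernelization that preserves the accuracy of a given optimizer.

\begin{corollary}\label{cor:explicit}
Let $f_{\bm\theta}$ be an explicit model on $n$ qubits, with $G$ variational gates and an observable of spectral norm at most $1$. Suppose that a randomized Boolean circuit of size $T$ trains it so that $\Pr[yf_{\bm\theta}(\x)<\gamma]\le\varepsilon$, on both $P$ and its label-flipped version, where $\gamma\in(0,1)$. There is an $M=\poly(2^n,G,T,1/\gamma,1/\delta)$ such that, if $P$ is $M$-admissible, the SVM of Theorem~\ref{thm:map} has expected classification error at most $\varepsilon+2\delta$ with $M$ examples.
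\end{corollary}

Here and below, such probabilities are over both the training and the test example. The explicit model need not classify the data perfectly, nor have a small hinge loss.

\section{Classifying parities with kernel methods}

We now apply the mapping to the task that separates quantum models in regression. We first treat a single SVM, then majority votes, and finally other trained models.

\subsection{The learning tasks}

For $A\subseteq[d]$, let $g_A(\x)=\prod_{i\in A}x_i$. In a \emph{uniform parity task}, $A$ is non-empty, $\x$ is uniform and $y=g_A(\x)$. The \emph{mixture parity tasks} are those of Ref.~\cite{jerbi23}, with input distributions due to Daniely and Malach~\cite{daniely20}. There, $|A|$ is the odd number among $\lfloor d/2\rfloor$ and $\lfloor d/2\rfloor+1$. The input is uniform with probability $1/2$. Otherwise it is uniform among the strings that are constant on $A$.

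Together these are at most $2^{d+1}$ tasks. Each has balanced labels and input probabilities at most $2^{-d/2}$.

\subsection{A single support vector machine}

\begin{thm}\label{thm:single}
Fix $\varepsilon>0$. For all large $d$, there are an encoding on $\bigO(\sqrt{d\log d})$ qubits and a parameter $\lambda$ such that the SVM trained on
\begin{equation*}
M=2^{\bigO(\sqrt{d\log d})}
\end{equation*}
examples has expected classification error at most $\varepsilon$, on every uniform and every mixture parity task. The total number of measurements and the running time are also $2^{\bigO(\sqrt{d\log d})}$.
\end{thm}

The emulated learner finds $A$ by solving a linear system over $\mathbb F_2$. It then outputs a polynomial of low degree that equals $g_A$ on most inputs. This representation follows Refs.~\cite{aspnes94,alman17} (see also \cite{bindua26,ph26}), and we claim no novelty for it. The new statement is that minimizing Eq.~(\ref{eq:svm}) finds it.

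Theorem~\ref{thm:single} is consistent with the regression bounds. Our SVM is nearly zero on most inputs, where its squared loss and hinge loss are close to $1$. Only its sign carries information.

The theorem also reverses the usual comparison with gradient methods. Suppose that an algorithm sees a uniform parity task only through expectations of bounded functions, each with an adversarial error of $2^{-d/3}$. It then needs $2^{\Omega(d)}$ such expectations \cite{kearns98,blum94}. This covers the training of any explicit or re-uploading model from bounded losses and gradients, if it tolerates errors of that size. The SVM escapes the bound because its solution depends on individual examples.

\subsection{Majority votes}

A \emph{vote of $V$ SVMs} splits its training set into $V$ batches, trains an SVM on each batch with the same kernel, and outputs the majority of their predicted labels.

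\begin{thm}\label{thm:vote}
Fix $\varepsilon>0$. For all large $d$, and for each of the two families of parity tasks, there is an encoding on $\bigO(\log d)$ qubits such that a vote of $\bigO(d^2)$ SVMs, using $\poly(d)$ examples in total, has expected classification error at most $\varepsilon$ on every task of the family. It uses $\poly(d)$ measurements for the mixture tasks and $d^{\bigO(\log d)}$ for the uniform tasks.
\end{thm}

On the mixture tasks, the exponential cost of kernel methods thus disappears completely. Table~\ref{tab:summary} compares the three settings.

\begin{table}[t]
\caption{Resources of implicit models on the mixture parity tasks, at a small constant error.}
\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{lcc}
Setting & Qubits & Examples\\
\hline
Regression \cite{jerbi23} & $\Omega(d)$ & $2^{\Omega(d)}$\\
Classification, one SVM & $\bigO(\sqrt{d\log d})$ & $2^{\bigO(\sqrt{d\log d})}$\\
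Classification, vote & $\bigO(\log d)$ & $\poly(d)$
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Networks and re-uploading circuits}

One might try to restore the separation by changing the task. The next result limits this for two standard model families. In it, ``large enough'' refers to the polynomial or constant that defines $M$, and kernel values are taken to be exact.

\begin{thm}\label{thm:models}
Suppose that a randomized Boolean circuit of size $T$ maps examples to the parameters of a model $g$ with $\Pr[yg(\x)<\gamma]\le\varepsilon$, on both $P$ and its label-flipped version, where $\gamma\in(0,1)$. Fix $\delta>0$.

(i) Let $g$ be the average of $H$ units $\sign(\bm w_i\cdot\x+b_i)$, with $H$ a power of two, integer weights and half-integer biases. If $P$ is $M$-admissible for a large enough $M=\poly(T/\gamma)$, then a vote of SVMs on $\bigO(\log(T/\gamma))$ qubits has expected classification error at most $4\varepsilon/\gamma+\delta$ with $\poly(T/\gamma)$ examples.

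(ii) Let $g$ be the Pauli-$Z$ expectation value of a single-qubit re-uploading circuit with $D$ fixed encoding gates, each depending on one input bit. Let $T$ and $1/\gamma$ be $\poly(D)$. If $P$ is $M$-admissible for a large enough $M=2^{\bigO(\sqrt{D\log D})}$, then a vote of SVMs on $\bigO(\sqrt{D\log D})$ qubits has expected classification error at most $4\varepsilon+\delta$ with $2^{\bigO(\sqrt{D\log D})}$ examples.

In both cases, all but a fraction $16^{-d}$ of the encodings in a family independent of $P$ have this property.
\end{thm}

Corollary~\ref{cor:explicit} and Theorems~\ref{thm:single} to \ref{thm:models} are proved in Appendix~\ref{app:learning}.

\section{Conclusion}

We have shown that, on balanced data without heavy inputs, the training problem of an SVM can execute any algorithm that outputs a linear classifier, up to symmetrization. The algorithm is stored in a kernel that is fixed before any data are seen. On parities, a single SVM then needs only subexponentially many examples, and a vote of SVMs needs polynomially many.

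The representer theorem concerns the training loss, and Ref.~\cite{jerbi23} stressed that it says little about the expected loss. Our results add a second caution. The expected value of a convex loss can in turn say little about classification accuracy, even for the model obtained by minimizing that loss.

\section{Discussion}

Our kernels are meant to delimit what can be proved about all kernel methods. They are not practical: the polynomials have large degrees and the regularization is very weak. They are also classically computable whenever the features $\phi_i$ are. Our parity results therefore hold for classical SVMs too, and they involve no quantum advantage. It would be useful to find a natural condition on kernels that excludes this kind of construction.

The proof uses the kink of the hinge loss, and we do not know whether a smooth loss such as the logistic loss can be programmed in the same way. It also uses balanced labels, since otherwise a constant predictor lowers the loss substantially. Unbalanced data can be subsampled first, and the guarantee then refers to the balanced distribution.

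Finally, we prove no lower bound matching Theorem~\ref{thm:single}. Recent preprints give lower bounds for related low-rank approximations of the parity matrix \cite{ph26,pp26}, which we do not use. We leave open whether every linear classifier of parities, with unrestricted precision, needs $d^{\Omega(1)}$ qubits.

\appendix

\section{Construction of the kernel\label{app:construction}}

In this appendix, we build the encodings of Theorem~\ref{thm:map}. We make no attempt to optimize exponents.

\subsection{The extended circuit}

Let $\Lambda$ be the least power of two that is at least $16T/\delta$. We use $m$ \emph{groups} of $\Lambda^4$ \emph{slots} each. For an input $\x$ and a string $\bm\omega\in\{-1,1\}^\ell$, define the record
\begin{equation*}
\bm q(\x,\bm\omega)=(1,\x,\bm\omega,-1,-\x,-\bm\omega).
\end{equation*}
Each slot has one Boolean input node $j$ for each entry $q_j$ of a record. An empty slot is represented by zeros. A slot that holds $(\x,y,\bm\omega)$ is represented by setting node $j$ to $1$ exactly when $yq_j=1$. These bits determine $y$, $\x$ and $\bm\omega$.

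The extended circuit selects the first occupied slot of each group. It runs the learner on the $m$ selected examples, using the string $\bm\omega$ of the first one as random bits. We write this circuit with NOR gates of fan-in two, whose two inputs may coincide. It has $N=\poly(\Lambda)$ nodes, inputs included, with $N\ge\max(T,m\Lambda^4)$. Its depth is $\Delta'=\bigO(\Delta+\log\Lambda)$. Let $o(i)$ be the node that carries output $i$.

Going backwards through the circuit, define
\begin{equation*}
W_j=1+4\sum_{k\text{ reads }j}W_k,\qquad W=\sum_jW_j ,
\end{equation*}
where a gate that reads $j$ twice is counted twice. Then $W$ is the sum of $4^l$ over all directed paths, where $l$ is the length of the path. At most $2^l$ paths of length $l$ end at any given node, so $W\le N8^{\Delta'+1}$.

Let $\Gamma$ be the least power of two that is at least $100N/\delta$, and set
\begin{gather*}
M=\Gamma^{34},\qquad F=\Gamma^{14},\qquad \kappa=\Gamma^{18}/8,\\
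\eta_j=\frac{W_j}{FW},\qquad \eta=\frac{1}{FWMT}.
\end{gather*}
The weights satisfy
\begin{equation}\label{eq:weights}
\sum_j\eta_j=\frac1F,\quad \sum_{k\text{ reads }j}\eta_k\le\frac{\eta_j}4,\quad \eta\le\frac{\eta_j}{MT}.
\end{equation}

\subsection{Tags and feature vectors}

We use real variables $\bm w=(u,\bm z,\bm v)$, with one $z_j$ for each node and $\Gamma^{11}$ variables $v_k$. Each node has two linear forms. The first is $c_{j,1}=-z_j$. The second is
\begin{equation*}
c_{j,2}=\begin{cases}z_j-u&\text{if $j$ is an input},\\
u-z_{j'}-z_{j''}-z_j&\text{if $j=\mathrm{NOR}(j',j'')$}.\end{cases}
\end{equation*}
If $u=1$ and $\bm z$ is a correct Boolean evaluation of the circuit, all these forms take values in $\{0,-1\}$.

Each input $\x$ receives a \emph{tag}, which consists of a role, a sign $\varsigma$ and a string $\bm\omega$. The three parts are independent, and the last two are uniform. The roles and their probabilities are listed in Table~\ref{tab:roles}. The table also defines a real feature vector $\bm a(\x)$, through the linear form $\bm w\cdot\bm a(\x)$. By Eq.~(\ref{eq:weights}), we always have $\|\bm a(\x)\|\le2$.

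Let $Z$ be the set of inputs whose role is not ordinary. These roles have total probability
\begin{equation*}
\frac{\Gamma^{32}+(2N+1+\Gamma^{11})\Gamma^{18}+m\Lambda}{M}\le\frac2{\Gamma^{2}} .
\end{equation*}

\begin{table}[t]
\caption{The roles. There is one wall $(j,i)$ for each node $j$ and $i\in\{1,2\}$, one anchor for each $k\le\Gamma^{11}$, and one role for each slot.}
\label{tab:roles}
\begin{ruledtabular}
\begin{tabular}{lcl}
Role & $M\times$ probability & $\bm w\cdot\bm a(\x)$\\
\hline
drive & $\Gamma^{32}$ & $\varsigma\,(u-\Gamma^{-4}\sum_j\eta_jz_j)$\\
wall $0$ & $\Gamma^{18}$ & $\varsigma\,u$\\
wall $(j,i)$ & $\Gamma^{18}$ & $\varsigma\,(u+\eta_jc_{j,i})$\\
anchor $k$ & $\Gamma^{18}$ & $\varsigma\,v_k$\\
slot & $\Lambda^{-3}$ & $F\sum_{j\in\text{slot}}\eta_jq_j(\x,\bm\omega)z_j$\\
ordinary & the rest & $\eta\sum_i\phi_i(\x)z_{o(i)}$
\end{tabular}
\end{ruledtabular}
\end{table}

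All role probabilities are dyadic, so a tag is a function of $\log_2(\Lambda^3M)+1+\ell$ uniform bits. We obtain these bits by evaluating at $\x$ a polynomial of degree less than $2dM$ over a sufficiently large field of characteristic two. Our family has one encoding for each such polynomial. For a uniformly random polynomial, the tags of distinct inputs are $2dM$-wise independent.

\subsection{The quantum states}

Set
\begin{equation*}
\xi=\frac{\mu\eta}{8},\qquad s=\frac{\xi^2}{10^4M^3},\qquad\lambda=s^3 .
\end{equation*}
Write $|\bm a\rangle=\sum_{j\ge1}a_j|j\rangle$. The encoding is $\rho(\x)=|\psi(\x)\rangle\langle\psi(\x)|$, where
\begin{equation}\label{eq:state}
|\psi(\x)\rangle=\sqrt{1-s^2\|\bm a(\x)\|^2}\,|0\rangle+s\,|\bm a(\x)\rangle .
\end{equation}
This state has dimension $2+N+\Gamma^{11}$. It therefore uses $\bigO(\log(T/\delta))$ qubits and can be prepared with $\poly(T/\delta)$ gates \cite{shende06}.

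\section{Proof of Theorem~\ref{thm:map}\label{app:proof}}

We first describe typical training sets. We then solve the training problem on such a set, and finally deal with the choice of encoding and with measurement noise.

\subsection{Typical training sets}

Consider the \emph{ideal experiment}, in which the $M$ examples receive tags that are independent of each other and of the examples. We call the drive, the walls and the anchors \emph{cells}. The \emph{tilt} $\tau_c$ of a cell $c$ is the sum of $y\varsigma$ over its examples. We write $\tau_{\rm dr}$ for the tilt of the drive, $\tau_k$ for that of anchor $k$, and $Y$ for the sum of all labels. A tagged training set is \emph{typical} if the following hold.

(T1) Each slot has at most one example, and each group has an occupied slot.

(T2) Each wall and each anchor has at least $\kappa$ examples with each of the four values of $(y,\varsigma)$.

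(T3) Each wall has $|\tau_c|\le\Gamma^{10}$, and each anchor has $|\tau_k|\le\kappa$. Moreover, $|\tau_{\rm dr}|\le\Gamma^{17}$ and $|Y|\le\Gamma^{18}$.

(T4) We have $|\tau_{\rm dr}|\ge\Gamma^{15}$ and $\sum_k|\tau_k|\ge\Gamma^{19}/2$.

\noindent These conditions are invariant under flipping all labels.

\begin{lemma}\label{lem:typical}
If the labels are balanced, the ideal experiment is typical except with probability $\delta/8+17/\Gamma$.
\end{lemma}

\begin{proof}
Some group is empty with probability at most $me^{-\Lambda}$. Some slot has two examples with probability at most $m\Lambda^4\Lambda^{-6}$. Each of these is at most $m/\Lambda\le\delta/16$.

There are at most $8\Gamma^{11}$ counts in (T2), and each is binomial with mean $2\kappa$. By Chebyshev's inequality, (T2) fails with probability at most $128\Gamma^{-7}$.

The second moment of a tilt is the expected size of its cell, and $\mathbb E[Y^2]=M$. Hence (T3) fails with probability at most $(2N+1)\Gamma^{-2}+64\Gamma^{-7}+2\Gamma^{-2}$.

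For (T4), consider a cell of expected size $n\ge\Gamma^{18}$. Its size $n'$ is at least $n/2$, except with probability $4/n$. Given $n'$, its tilt is a sum of $n'$ independent uniform signs, and takes each value with probability at most $1/\sqrt{n'}$. At most $3\sqrt n/\Gamma$ integers have absolute value below $\sqrt n/\Gamma$. Therefore
\begin{equation*}
\Pr\big[|\tau_c|<\sqrt n/\Gamma\big]\le3\sqrt2/\Gamma+4/n\le5/\Gamma .
\end{equation*}
This handles the drive. By Markov's inequality, at least half of the anchors have $|\tau_k|\ge\Gamma^8$, except with probability $10/\Gamma$. Since $\Gamma\ge100N$, the bounds for (T2) to (T4) add up to at most $17/\Gamma$.
\end{proof}

\subsection{The hinge loss evaluates the circuit}

Let $\bm a^{(i)}$ be the feature vector of example $i$, and define
\begin{equation*}
J(\bm w,b)=\sum_{i=1}^M(1-t_i)_+,\qquad t_i=y^{(i)}(\bm w\cdot\bm a^{(i)}+b).
\end{equation*}

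\begin{lemma}\label{lem:sharp}
Take a typical training set with $\tau_{\rm dr}>0$. Let $\bm z^*$ be the evaluation of the extended circuit on the contents of the slots. Let $\bm w^*=(1,\bm z^*,\bm v^*)$, where $v_k^*=\pm1$ and $\tau_kv_k^*=|\tau_k|$. Then, for all $\bm w$ and $b$,
\begin{equation}\label{eq:sharp}
J(\bm w,b)-J(\bm w^*,0)\ \ge\ |b|+\sum_j\eta_j|z_j-z_j^*| .
\end{equation}
\end{lemma}

\begin{proof}
Write $e_0=|u-1|$, $e_j=|z_j-z_j^*|$ for each node $j$, and $E=\sum_j\eta_je_j$. By Eq.~(\ref{eq:weights}),
\begin{equation}\label{eq:back}
\sum_{j=\mathrm{NOR}(j',j'')}\eta_j(e_{j'}+e_{j''})\le E/4 .
\end{equation}
We split the loss into linear terms and penalties,
\begin{equation*}
J=M-\sum_it_i+\sum_i(t_i-1)_+ .
\end{equation*}
At $(\bm w^*,0)$, every form in Table~\ref{tab:roles} lies in $[-1,1]$, so all penalties vanish. At $(\bm w,b)$, we keep only the penalties of the walls and anchors. By (T2), such a cell with form $\varsigma L$ has a total penalty of at least
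\begin{equation}\label{eq:penalty}
\kappa\,(|L|+|b|-1)_+ .
\end{equation}
We now bound the difference of losses in four parts.

\emph{1. Anchors and offset.} Since $\kappa\ge|\tau_k|$, anchor $k$ contributes at least
\begin{equation*}
-\tau_kv_k+|\tau_k|+|\tau_k|(|v_k|+|b|-1)\ge|\tau_k||b| .
\end{equation*}
The linear term in $b$, summed over all examples, is $-Yb$. By (T3) and (T4), this part is at least $(\Gamma^{19}/2-\Gamma^{18})|b|\ge|b|$.

\emph{2. The variable $u$.} We have $\kappa\ge2\tau_{\rm dr}$. The $u$-term of the drive and the penalty of wall $0$ thus contribute at least
\begin{equation*}
-\tau_{\rm dr}(u-1)+\kappa(u-1)_+\ge\tau_{\rm dr}e_0\ge\Gamma^{15}e_0 .
\end{equation*}

\emph{3. The nodes.} Let $\bar c_{j,i}$ denote $c_{j,i}$ evaluated at $u=1$. For wall $(j,i)$, the value $L$ is within $2e_0$ of $1+\eta_j\bar c_{j,i}$. Since $\kappa\ge2F$, its penalty is at least $2F\eta_j(\bar c_{j,i})_+-4Fe_0$.

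Put $p=\Gamma^{-4}\tau_{\rm dr}$, so that $\Gamma^{11}\le p\le F/2$. Put $r_j=yq_j$ if $j$ is an input node of an occupied slot, and $r_j=0$ otherwise. The penalties just bounded, the $\bm z$-terms of the drive and the linear terms of the slots contribute at least
\begin{equation*}
\sum_j\eta_j\big[\Psi_j(\bm z)-\Psi_j(\bm z^*)\big]-8FNe_0 ,
\end{equation*}
where
\begin{equation*}
\Psi_j(\bm z)=(p-Fr_j)z_j+2F\big[(\bar c_{j,1})_++(\bar c_{j,2})_+\big].
\end{equation*}

For an input node, $\Psi_j$ is a piecewise linear function of $z_j$. Its slope is $p-Fr_j$ on $(0,1)$. The slope is smaller by $2F$ to the left of $0$, and larger by $2F$ to the right of $1$. Recall that $z_j^*=1$ if $r_j=1$, and that $z_j^*=0$ if $r_j\in\{0,-1\}$. In each case the slope is at most $-p$ to the left of $z_j^*$ and at least $p$ to its right. Hence $\Psi_j(\bm z)-\Psi_j(\bm z^*)\ge pe_j$.

For a gate $j=\mathrm{NOR}(j',j'')$, let $\hat z=(1-z_{j'}-z_{j''})_+$. Then $|\hat z-z_j^*|\le e_{j'}+e_{j''}$, and
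\begin{equation*}
\Psi_j(\bm z)\ge pz_j+2p(\hat z-z_j)_+=p\hat z+p|z_j-\hat z| .
\end{equation*}
Since $\Psi_j(\bm z^*)=pz_j^*$, this gives
\begin{equation*}
\Psi_j(\bm z)-\Psi_j(\bm z^*)\ge pe_j-2p(e_{j'}+e_{j''}).
\end{equation*}
By Eq.~(\ref{eq:back}), the third part is at least $pE/2-8FNe_0$.

\emph{4. The remaining linear terms.} Each wall has $|\tau_c|\le\Gamma^{10}$. By Eq.~(\ref{eq:back}), the linear terms of the walls change in total by at most $\Gamma^{10}(5Ne_0+9E/4)$. By Eq.~(\ref{eq:weights}), the form of an ordinary input changes by at most
\begin{equation}\label{eq:ordinary}
\eta\sum_{i=1}^re_{o(i)}\le E/M .
\end{equation}
All ordinary examples together therefore account for a change of at most $E$.

Adding the four parts, the difference of losses is at least
\begin{multline*}
|b|+\big(\Gamma^{15}-8N\Gamma^{14}-5N\Gamma^{10}\big)e_0\\
+\big(\tfrac12\Gamma^{11}-\tfrac94\Gamma^{10}-1\big)E .
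\end{multline*}
Since $\Gamma\ge100N$, this is at least $|b|+E$.
\end{proof}

\subsection{From feature vectors to states}

Call $(O,\beta)$ a \emph{near-minimizer} if its loss in Eq.~(\ref{eq:svm}) is within $\xi$ of the minimum. Let $\rho^\circ(\x)$ be the state that $\x$ would receive if its role were ordinary, and put $f^\circ(\x)=\Tr[\rho^\circ(\x)O]+\beta$. Thus $f^\circ=f$ outside $Z$.

\begin{lemma}\label{lem:states}
In the setting of Lemma~\ref{lem:sharp}, every near-minimizer satisfies, for all $\x$,
\begin{equation*}
\Big|f^\circ(\x)-\eta\sum_i\phi_i(\x)z^*_{o(i)}\Big|\le3\xi .
\end{equation*}
\end{lemma}

\begin{proof}
For $\|\bm a\|\le2$, the density matrix of the state (\ref{eq:state}) differs from
$|0\rangle\langle0|+s(|0\rangle\langle\bm a|+|\bm a\rangle\langle0|)$
by at most $8s^2+16s^3\le10s^2$ in Hilbert--Schmidt norm. Given $(O,\beta)$, put $b=O_{00}+\beta$ and $w_j=2s\,\mathrm{Re}\,O_{0j}$. If $\lambda\|O\|_2^2\le2M$, then
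\begin{equation}\label{eq:linearize}
\big|\Tr[\rho O]+\beta-b-\bm w\cdot\bm a\big|\le10\sqrt{2Ms}\le\frac{0.15\,\xi}M .
\end{equation}
This applies to every near-minimizer, because $\widehat{\mathcal L}(0,0)=M$.

Now take $O^*=(|0\rangle\langle\bm w^*|+|\bm w^*\rangle\langle0|)/(2s)$, with offset zero. It corresponds to $(\bm w^*,0)$, and $\lambda\|O^*\|_2^2=s\|\bm w^*\|^2/2\le sM\le\xi/10$. So Eq.~(\ref{eq:linearize}) applies to it as well. For a near-minimizer we obtain
\begin{align*}
J(\bm w,b)&\le\widehat{\mathcal L}(O,\beta)+0.15\,\xi\\
&\le\widehat{\mathcal L}(O^*,0)+1.15\,\xi\le J(\bm w^*,0)+2\xi .
\end{align*}
Lemma~\ref{lem:sharp} gives $|b|+E\le2\xi$. The claim follows from Eqs.~(\ref{eq:ordinary}) and (\ref{eq:linearize}).
\end{proof}

For fixed $(\x,y)$, let $\mathcal G_{\x,y}$ be the event that every near-minimizer has $yf^\circ(\x)\ge5\xi$. This event depends only on the training examples and their tags.

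\begin{lemma}\label{lem:average}
Let $P$ be $M$-admissible. Over a random encoding and a random training set,
\begin{equation*}
\Pr[\mathcal G_{\x,y}]\ge\Pr[yh(\x)\ge\mu]-\delta/2 .
\end{equation*}
\end{lemma}

\begin{proof}
The training inputs are distinct except with probability $M^2M^{-3}=1/M$. When they are distinct, their tags are distributed as in the ideal experiment. We may therefore work in that experiment, at a cost of $1/M$.

Let $\sigma$ be the sign of $\tau_{\rm dr}$, chosen by a fair coin if $\tau_{\rm dr}=0$. Condition on roles that satisfy (T1). The selected examples are then independent samples from $P$, and the selected string $\bm\omega$ is uniform. The sign $\sigma$ is uniform and independent of both, because the signs $\varsigma$ in the drive are. Let $\bm z^*$ be the evaluation of the circuit after all labels are multiplied by $\sigma$. Then $h=\sigma\sum_i\phi_iz^*_{o(i)}$ is distributed as the symmetrized hypothesis. If (T1) fails, draw $h$ afresh from that distribution.

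Multiplying the labels, $O$ and $\beta$ by $\sigma$ leaves the loss unchanged, and it makes $\tau_{\rm dr}$ positive on a typical training set. Lemma~\ref{lem:states} then gives $|f^\circ(\x)-\eta h(\x)|\le3\xi$. If also $yh(\x)\ge\mu$, we get $yf^\circ(\x)\ge\mu\eta-3\xi=5\xi$. We conclude by Lemma~\ref{lem:typical}, since $\delta/8+17/\Gamma+1/M\le\delta/2$.
\end{proof}

\subsection{Fixing the encoding}

Consider the following functions of the table of all tags: the mass $P(Z)$ and, for each $(\x,y)$, the probability of $\mathcal G_{\x,y}$ over the training set. Let $X$ be any one of them, minus its mean.

Changing the tag of an input $\x'$ changes $X$ by at most $MP(\x')$. The squares of these bounds add up to at most $M^2M^{-3}=1/M$. For fully independent tags, McDiarmid's inequality \cite{mcdiarmid89} gives $\Pr[|X|\ge t]\le2e^{-2Mt^2}$. Integrating this tail, we find
\begin{equation*}
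\mathbb E[X^{2d}]\le2\,d!\,(2M)^{-d}.
\end{equation*}
Now $X$ is a linear combination of functions of at most $M$ tags each. So $X^{2d}$ is a linear combination of functions of at most $2dM$ tags, and the same moment bound holds for our family of encodings. By Markov's inequality,
\begin{equation*}
\Pr\big[|X|\ge\delta/4\big]\le2\Big(\frac{8d}{\delta^2M}\Big)^d\le2\cdot10^{-3d}.
\end{equation*}
There are $2^{d+1}+1$ choices of $X$. Hence all but a fraction $16^{-d}$ of the encodings satisfy both $P(Z)\le2\Gamma^{-2}+\delta/4\le\delta$ and
\begin{equation}\label{eq:fixed}
\Pr[\mathcal G_{\x,y}]\ge\Pr[yh(\x)\ge\mu]-3\delta/4
\end{equation}
for all $(\x,y)$. Since $f=f^\circ$ outside $Z$, this proves Theorem~\ref{thm:map} for exact kernel values.

\subsection{Finitely many measurements}

The last step is a standard perturbation argument; see Ref.~\cite{liu21} for a related analysis. Let $\nu=\lambda\xi/(4M^2)$. Each kernel value is the probability of a measurement outcome. By Hoeffding's inequality,
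$R=\bigO(M^2\nu^{-2}\log(M/\delta))$
measurements per value suffice to estimate the Gram matrix $K$ and the $M$ values $k(\x,\x^{(i)})$ to within $\nu/M$ each, except with probability $\delta/4$. Project the estimate of $K$ onto the positive semidefinite cone. This does not increase its Hilbert--Schmidt distance to $K$, so the result $\widehat K$ is entrywise within $\nu$ of $K$.

The dual SVM program, for either $K$ or $\widehat K$, has optimal coefficients with $|\alpha_i|\le1/(2\lambda)$. For all coefficients in this range and all offsets, the losses computed with $K$ and with $\widehat K$ differ by at most
\begin{equation*}
\frac{M^2\nu}{2\lambda}+\lambda\frac{M^2\nu}{4\lambda^2}\le\frac\xi4 .
\end{equation*}
Any solution in this range that is optimal for $\widehat K$ up to $\xi/2$ is therefore a near-minimizer. Such a solution can be found in time $\poly(M,\log(1/\nu))$ by convex quadratic programming. Estimating the kernel at prediction time changes $f(\x)$ by at most $M\nu/(2\lambda)\le\xi$. So the predicted label at $\x\notin Z$ is $y$ whenever $\mathcal G_{\x,y}$ holds and all estimates are accurate. Together with Eq.~(\ref{eq:fixed}), this gives Eq.~(\ref{eq:emulate}).

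Finally, $W\le N8^{\Delta'+1}$ shows that $R$ and $1/\lambda$ are $\poly(T,2^\Delta,1/\delta,1/\mu)$. This completes the proof of Theorem~\ref{thm:map}.\qed

\section{Proofs of the learning results\label{app:learning}}

Each proof describes a linear learner and applies Theorem~\ref{thm:map} to it.

\subsection{Explicit models}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Write $f_{\bm\theta}(\x)=\Tr[\rho'(\x)O_{\bm\theta}]$. Expand $O_{\bm\theta}$ in Pauli strings $\Pi$, with coefficients $2^{-n}\Tr[O_{\bm\theta}\Pi]\in[-1,1]$. After running the training circuit, the learner computes each coefficient in binary, to within $\gamma4^{-n}/2$. This takes size $\poly(2^n,G,T,1/\gamma)$. Its features are $\pm2^{-j}\Tr[\rho'(\x)\Pi]$, and its hypothesis is within $\gamma/2$ of $f_{\bm\theta}$ everywhere. Apply Theorem~\ref{thm:map} with $\mu=\gamma/2$.
\end{proof}

\subsection{Identifying a parity}

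Because of the symmetrization, the learner sees the labels $\sigma g_A(\x)$, with $\sigma$ unknown.

\begin{lemma}\label{lem:identify}
Fix a failure probability, and let $d$ be large. On all parity tasks, $(\sigma,A)$ can be recovered by a circuit of size $\poly(d)$ and depth $\bigO(\log^2d)$. On the mixture tasks, depth $\bigO(\log d)$ suffices.
\end{lemma}

\begin{proof}
Two distinct signed parities differ on at least half of all inputs, and so on mass at least $1/4$ in any of our tasks. Hence $(\sigma,A)$ is the only pair consistent with $m$ examples, except with probability $2^{d+1}(3/4)^m$. Take $m=\bigO(d)$. Consistency is a linear system over $\mathbb F_2$. Such systems are solved by circuits of polynomial size and depth $\bigO(\log^2d)$ \cite{mulmuley87,buntrock92}.

On the mixture tasks, the correlation of $x_i$ with the label is $\sigma/2$ for $i\in A$ and zero otherwise, as used in Refs.~\cite{daniely20,jerbi23}. By Hoeffding's inequality, $\bigO(\log d)$ examples give all these correlations to within $1/5$. Comparing the estimates with $\pm1/4$ recovers $(\sigma,A)$.
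\end{proof}

\subsection{A single machine}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Assume $\varepsilon<1$. Split $[d]$ into $t=\lceil d/\lceil\log_2d\rceil\rceil$ blocks of at most $\lceil\log_2d\rceil$ coordinates. For $U\subseteq[t]$, let $I_U$ be the union of the blocks indexed by $U$. Put $k=1+\lceil\sqrt{2t\ln(8/\varepsilon)}\rceil$, which is at most $t$ for large $d$.

For $\bm\zeta\in\{-1,1\}^t$, let $|\bm\zeta|$ count the entries equal to $-1$. With $n_0=\lfloor(t-k)/2\rfloor$, define
\begin{equation*}
Q(\bm\zeta)=(-1)^{n_0}\sum_{i=0}^k(-2)^i\binom{|\bm\zeta|-n_0}{i}.
\end{equation*}
By the binomial theorem, $Q(\bm\zeta)=\prod_j\zeta_j$ whenever $n_0\le|\bm\zeta|\le n_0+k$. For uniform $\bm\zeta$, this condition fails with probability at most $2e^{-(k-1)^2/(2t)}\le\varepsilon/4$. The polynomial $Q$ has degree at most $k$, and it is bounded on the cube by $C=(k+1)(4t)^k$. Therefore
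\begin{equation*}
Q(\bm\zeta)=\sum_{|U|\le k}Q_U\prod_{j\in U}\zeta_j,\qquad|Q_U|\le C .
\end{equation*}

The features are the functions $\pm(Q_U/C)\,g_S$, for $|U|\le k$ and $S\subseteq I_U$. There are at most $2(k+1)(2dt)^k$ of them. Both this number and $C$ are $2^{\bigO(\sqrt{d\log d})}$.

The learner finds $(\sigma,A)$ by Lemma~\ref{lem:identify}, failing with probability at most $\varepsilon/4$. It draws uniform signs $\omega_1,\dots,\omega_t$. For each $U$, it selects the feature with $S=A\cap I_U$ and sign $\sigma\prod_{j\notin U}\omega_j$. Its hypothesis is
\begin{equation*}
\frac\sigma C\Big(\prod_j\omega_j\Big)Q(\bm\zeta),\qquad\zeta_j=\omega_j\,g_{A\cap I_{\{j\}}}(\x).
\end{equation*}
For each $\x$, the string $\bm\zeta$ is uniform. So the symmetrized hypothesis equals $g_A(\x)/C$ with probability at least $1-\varepsilon/2$.

This learner has size $2^{\bigO(\sqrt{d\log d})}$ and depth $\bigO(\log^2d)$. Apply Theorem~\ref{thm:map} with $\mu=1/C$ and $\delta=\varepsilon/4$. For large $d$ we have $2^{-d/2}\le M^{-3}$, so all tasks are admissible. There are fewer than $16^d$ of them, so one encoding serves them all.
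\end{proof}

\subsection{Votes}

We use the following observation three times. Suppose that
\begin{equation}\label{eq:edge}
\Pr[yh(\x)\ge\mu]\ge\tfrac12+\gamma_0
\end{equation}
for all pairs $(\x,y)$ outside a set of $P$-mass $\varepsilon_0$. Apply Theorem~\ref{thm:map} with $\min(\gamma_0,\delta)/2$ in place of $\delta$. On each such pair with $\x\notin Z$, the SVMs are independently correct with probability at least $(1+\gamma_0)/2$. By Hoeffding's inequality, a vote of $\bigO(\gamma_0^{-2}\log(2/\delta))$ of them has expected error at most $\varepsilon_0+\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
We use the standard expression of parity as a sum of thresholds (see, e.g., \cite{hajnal93}). Let $H$ be the least power of two above $d$, and let $n_A(\x)$ be the number of $i\in A$ with $x_i=-1$. The affine functions
\begin{equation*}
h_j(\x)=(-1)^j\big(2n_A(\x)-2j+1\big)
\end{equation*}
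take odd integer values. Since $H$ is even,
\begin{equation*}
\sum_{j=1}^{H-1}\sign h_j(\x)=1+2\sum_{j=1}^{n_A(\x)}(-1)^j=g_A(\x).
\end{equation*}

The learner estimates $(\sigma,A)$ by Lemma~\ref{lem:identify}, succeeding with probability at least $3/4$. It then draws $j$ uniformly from $\{0,\dots,H-1\}$. If $j\ge1$, it outputs $\sigma h_j/(4H)$ for its estimated pair. If $j=0$, it outputs a uniformly random constant $\pm1/(4H)$. The weights have $\bigO(\log d)$ bits and are computed in depth $\bigO(\log d)$.

At each input, this hypothesis has the sign of the estimated signed parity with probability exactly $1/2+1/(2H)$. Hence Eq.~(\ref{eq:edge}) holds at every correctly labeled input, with $\mu=\gamma_0=1/(4H)$. The claims follow from the observation above, the depth bounds of Lemma~\ref{lem:identify}, and a union bound over the tasks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
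Let $g$ denote the trained model after symmetrization. It still satisfies $\Pr[yg(\x)<\gamma]\le\varepsilon$.

(i) The learner runs the training circuit, picks a uniformly random unit, and outputs its affine function scaled by $2^{-T}$. This learner has size $\poly(T)$. Its hypothesis has absolute value at least $\mu=2^{-T-1}$ everywhere. By Markov's inequality, all pairs $(\x,y)$ outside a set of mass $4\varepsilon/\gamma$ satisfy $\Pr[yg(\x)<\gamma]\le\gamma/4$, where the probability is over the training. For these pairs,
\begin{equation*}
\Pr[yh(\x)\ge\mu]\ge\Big(1-\frac\gamma4\Big)\frac{1+\gamma}2\ge\frac12+\frac\gamma4 .
\end{equation*}
This is Eq.~(\ref{eq:edge}) with $\gamma_0=\gamma/4$.

(ii) We guess intermediate states and check them, as in Nepomnja\v s\v ci\u\i's simulation of space-bounded machines \cite{nep70}. Cut the circuit into $t=\lceil D/B\rceil$ segments, each with at most $B=\lceil\sqrt{D\log_2D}\rceil$ encoding gates. Segment $j$ rotates the Bloch vector. The rotation depends on the parameters and on a substring $\x_j$ of at most $B$ input bits.

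Take a grid in $[-2,2]^3$ with $2^q$ points, where $q=\bigO(\log D)$. Let $U_j(\bm s,\x_j)$ be a grid point that approximates the image of a grid point $\bm s$ under segment $j$. For suitable $q$, it can be computed in size $\poly(D)$, with error at most $\gamma/(2t)$ whenever $\|\bm s\|\le2$. Starting from the initial Bloch vector $\bm s_0$, these maps define a rounded trajectory. Rotations are isometries, so this trajectory stays within $\gamma/2$ of the true one. Let $\hat g(\x)$ be the sign of the third coordinate of its last point, with ties broken in a fixed way. Then $yg(\x)\ge\gamma$ implies $\hat g(\x)=y$.

After training, the learner draws uniform grid points $\bm s_1,\dots,\bm s_t$. Let $\hat y$ be the sign of the third coordinate of $\bm s_t$, and let
\begin{equation*}
C(\x)=\sum_{j=1}^t\mathbf 1\big[U_j(\bm s_{j-1},\x_j)=\bm s_j\big].
\end{equation*}
With equal probabilities, the learner outputs
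\begin{equation*}
\hat y\,\frac{2C(\x)-2t+1}{2t}\qquad\text{or}\qquad\frac{\hat y}{2t}.
\end{equation*}
Both are linear in a constant and in the at most $t2^B$ indicator functions of the values of the substrings $\x_j$. The learner therefore has size $2^B\poly(D)$, and we can take $\mu=1/(2t)$.

If the guess is the rounded trajectory of $\x$, then $C(\x)=t$ and both outputs have the sign $\hat g(\x)$. Otherwise the two outputs have opposite signs. So the hypothesis has the sign $\hat g(\x)$ with probability exactly $1/2+2^{-qt-1}$. By Markov's inequality, all pairs $(\x,y)$ outside a set of mass $4\varepsilon$ satisfy $\Pr[\hat g(\x)\ne y]\le1/4$. For them, Eq.~(\ref{eq:edge}) holds with $\gamma_0=2^{-qt-2}$. Since $B$ and $qt$ are both $\bigO(\sqrt{D\log D})$, the claim follows.
\end{proof}

\end{document}
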